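\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{A Scalar Comparison Proof of Adaptive Synchronization for an Uncertain Complex Dynamical Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the global adaptive synchronization
criterion of Zhou, Lu and L\"u. In that criterion the node dynamics and
couplings obey Lipschitz-type bounds about a reference trajectory, and
each feedback gain grows at a rate proportional to the squared error of
its node. We bound the total squared error by the output of a stable
first-order filter with an integrable input. Convergence follows for all
initial states and gains, with no augmented Lyapunov function, no prior
boundedness of the gains, and no Barbalat or LaSalle argument. The same
estimate gives Lyapunov stability when the initial gains exceed a
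threshold. It also gives a local criterion when the Jacobian is bounded
in a tube and the initial data satisfy an explicit inequality. Scalar
examples show that these restrictions cannot be omitted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of coupled oscillators serve as models
throughout physics, biology and engineering, and a basic control task is
to make all their nodes follow one trajectory. Strong feedback achieves
this for many networks, but the required strength depends on couplings
that are seldom known. A natural remedy is to let each node raise its own
gain as long as it sees an error.

This idea belongs to high-gain adaptive control, developed by Byrnes and
Willems \cite{BW} among others; see the survey \cite{BIR}. Huang \cite{H}
used such laws for chaotic systems. Zhou, Lu and L\"u \cite{ZLL} showed
that they synchronize a network with unknown nonlinear couplings under
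Lipschitz-type bounds. Their proof adds a quadratic term in the gains to
the squared error and shows that the sum decreases. The passage from this
fact to convergence is left implicit. It is usually supplied by
Barbalat's lemma or a variant \cite{T,FW,KC}, once the errors and gains
are known to be bounded. Lu, Liu and Chen \cite{LLC} use Lyapunov
functions of the same kind for adaptive coupling weights. Sun, Rantzer,
Li and Robertsson \cite{SRLR} argue instead by diagonal dominance, from a
time at which all gains are sufficiently large.

The proof below rests on one observation. A node can contribute to the
growth of the total error only while its gain is below a fixed level, and
the updating law limits the squared error that it can accumulate during
that time. It does not matter whether the gain ever reaches the level, or
what it does afterwards. We obtain the main result of \cite{ZLL}, its
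Theorem~2, under the original hypotheses and even under a one-sided
version of them.

The ingredients are elementary and have precedents. That a stable filter
sends an integrable input to an output tending to zero is classical
\cite{DV}; the one-line proof is included. The positive part of the gap
between an unknown bound and an increasing gain occurs in the estimates
of Karafyllis and Krstic \cite{KK} for a different controller. Our
contribution is their use in place of the Lyapunov argument of
\cite{ZLL}.

Section II fixes the model and the hypotheses. Section III proves the
global criterion and then derives the local ones. Section IV contains
examples, and Section V concludes the note.

\section{Preliminaries}

We first recall the setting of \cite{ZLL}. Throughout, $\|\cdot\|$ is the
Euclidean norm or its induced matrix norm, and $r_+=\max\{r,0\}$.

\subsection{The network model}

The network has $N$ nodes with states
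$x_i\in\Omega\subseteq\R^n$, governed by
\begin{equation}\label{net}
\dot x_i=f(x_i,t)+h_i(x_1,\dots,x_N)+u_i,\quad 1\le i\le N,
\end{equation}
where $f$ and the unknown couplings $h_i$ are continuously
differentiable. Let $s(t)\in\Omega$, $t\ge0$, solve $\dot s=f(s,t)$. The
couplings are diffusive, so that $h_i(s,\dots,s)=0$. With $e_i=x_i-s$,
the controllers and updating laws are
\begin{equation}\label{law}
u_i=-d_ie_i,\qquad \dot d_i=k_i\|e_i\|^2,
\end{equation}
where the $k_i$ are positive constants. Thus $e=(e_1,\dots,e_N)$
satisfies
\begin{equation}\label{err}
\dot e_i=F_i(e,t)-d_ie_i,
\end{equation}
where $F_i=f(x_i,t)-f(s,t)+h_i(x_1,\dots,x_N)$. The total squared error
is denoted by
\[
E=\sum_{i=1}^N\|e_i\|^2 .
\]

\subsection{Definition and hypotheses}

{\it Definition 1:} A solution of \eqref{net}--\eqref{law}
{\it synchronizes} if it exists in $\Omega$ for all $t\ge0$ and
$E(t)\to0$ as $t\to\infty$.

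\smallskip
The next three hypotheses are numbered as in \cite{ZLL}. They are
understood for all $t\ge0$ and all states in $\Omega$.

\smallskip
{\it Hypothesis 1:} (H1) The Jacobian $A(t)=\mathrm{D}f(s(t),t)$
satisfies $\|A(t)\|\le\alpha$ for a constant $\alpha$.

\smallskip
{\it Hypothesis 2:} (H2) For some constants $\gamma_{ij}\ge0$,
\[
\|h_i(x_1,\dots,x_N)\|\le\sum_{j=1}^N\gamma_{ij}\|e_j\|,
\quad 1\le i\le N.
\]
We write $\gamma=\sum_{i,j}\gamma_{ij}$.

\smallskip
{\it Hypothesis 3:} (H3) $f(x,t)=Bx+g(x,t)$, where $B$ is a constant
matrix and $\|g(x,t)-g(s,t)\|\le\mu\|x-s\|$ for a constant $\mu$.

\smallskip
{\it Remark 1:} The conclusion of \cite[Theorem~2]{ZLL} is worded as
global asymptotic stability. Its content is that every solution
synchronizes; the proof there also yields bounded gains and Lyapunov
stability of the equilibria $(e,d)=(0,\hat d)$ with large $\hat d_i$. All
of this is proved below. Lyapunov stability in $e$ for arbitrary initial
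gains is false, as Example~2 shows.

\section{Adaptive synchronization by scalar comparison}

We treat the global case first, since the local criteria follow from the
same estimate.

\subsection{Global synchronization}

The only property of the network that will be used is the one-sided
bound
\begin{equation}\label{one}
\sum_{i=1}^N e_i^TF_i(e,t)\le LE .
\end{equation}
Since $\|e_i\|\|e_j\|\le E$, hypotheses H2 and H3 give \eqref{one} with
$L=\|B\|+\mu+\gamma$.

\smallskip
{\it Theorem 1:} Let $\Omega=\R^n$. Assume H2 and H3 or, more generally,
that \eqref{one} holds for all $e$ and $t\ge0$ with a constant $L$. Then,
for any $k_i>0$:
\begin{enumerate}
\item[(a)] every solution of \eqref{net}--\eqref{law} synchronizes,
whatever its initial states and gains;
\item[(b)] every gain has a finite limit, and each equilibrium
$(0,\hat d)$ with $\min_i\hat d_i>L$ is Lyapunov stable.
\end{enumerate}

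\smallskip
{\it Proof:} (a) Fix $c>L$ and put $\lambda=2(c-L)$. By \eqref{err} and
\eqref{one},
\begin{equation}\label{filter}
\dot E\le2\sum_i(L-d_i)\|e_i\|^2\le-\lambda E+w,
\end{equation}
where $w=2\sum_i(c-d_i)_+\|e_i\|^2\ge0$. As $\|e_i\|^2=\dot d_i/k_i$, the
substitution $r=d_i(\tau)$ gives
\begin{equation}\label{budget}
\begin{aligned}
\int_0^t w\,d\tau
&=\sum_i\frac{2}{k_i}\int_{d_i(0)}^{d_i(t)}(c-r)_+\,dr\\
&\le\sum_i\frac{(c-d_i(0))_+^2}{k_i}=:R .
\end{aligned}
\end{equation}
Multiplying \eqref{filter} by $\exp(\lambda t)$ and integrating, we get
\begin{equation}\label{voc}
E(t)\le \mathrm{e}^{-\lambda t}E(0)
+\int_0^t\mathrm{e}^{-\lambda(t-\tau)}w(\tau)\,d\tau .
\end{equation}
Hence $E\le E(0)+R$ and the gains grow at most linearly, so the solution
exists for all $t\ge0$. Splitting the integral at $t/2$ gives
\[
E(t)\le\mathrm{e}^{-\lambda t/2}\bigl(E(0)+R\bigr)
+\int_{t/2}^\infty w\,d\tau\longrightarrow0 .
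\]

(b) Integration of \eqref{filter} gives
$\lambda\int_0^\infty E\,d\tau\le E(0)+R$. So the nondecreasing gains
satisfy
\begin{equation}\label{gain}
0\le d_i(t)-d_i(0)\le k_i\bigl(E(0)+R\bigr)/\lambda
\end{equation}
and converge. Given $\hat d$, choose $L<c<\min_i\hat d_i$. For $d(0)$
near $\hat d$ we have $R=0$, and stability follows from $E\le E(0)$ and
\eqref{gain}. This proves the theorem.

\smallskip
The other global criteria of \cite{ZLL} are special cases.

\smallskip
{\it Corollary 1:} For $\Omega=\R^n$, the conclusions of Theorem~1 hold
in each of the following cases:
\begin{enumerate}
\item[(i)] H3 holds and the diffusive couplings have the form
$h_i=\sum_jb_{ij}p(x_j)$ with $\|\mathrm{D}p\|\le\delta$, which includes
linear couplings;
\item[(ii)] H2 holds and $f=Bx+g$, with $g$ Lipschitz in $x$ uniformly
in $t$.
\end{enumerate}

{\it Proof:} In (i), $h_i=\sum_jb_{ij}(p(x_j)-p(s))$, so H2 holds with
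$\gamma_{ij}=\delta|b_{ij}|$. In (ii), H3 holds with $\mu$ equal to the
Lipschitz constant.

\smallskip
{\it Remark 2:} If $\Omega\ne\R^n$, the proof applies unchanged to every
solution that stays in $\Omega$ for all time. Theorem~2 below gives
initial data that do so. The level $c$ may also depend on the node. The
matrix condition imposed on $\hat d$ in \cite{ZLL} implies
$\sum_ie_i^TF_i\le\sum_i(\hat d_i-\varepsilon)\|e_i\|^2$ for some
$\varepsilon>0$. Taking $c_i=\hat d_i-\varepsilon/2$ and
$\lambda=\varepsilon$ then proves stability of every equilibrium admitted
there.

\smallskip
{\it Remark 3:} Up to notation, the argument of \cite{ZLL} uses
\[
V=E+\sum_i(d_i-c)^2/k_i,\qquad \dot V\le-\lambda E .
\]
To finish it, one deduces that $e$ and $d$ are bounded, that $E$ is
integrable, and that $\dot E$ is bounded, and then invokes Barbalat's
lemma. The shortest alternative we know deduces that the gains are
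bounded, hence convergent, that $V$ and therefore $E$ converge, and that
integrability forces the limit of $E$ to be zero. Both routes must
control the gains before they reach the errors.

Part (a) above needs none of these intermediate statements. Its constant
$R$ is the initial gain term of $V$ cut off at the level $c$, and this
cutoff makes large gains irrelevant. Indeed, the proof of (a) works for
any continuously differentiable gains on $[0,\infty)$ with
$\dot d_i\ge k_i\|e_i\|^2$, the equality in \eqref{budget} becoming an
inequality. An instance is $\dot d_i=1+k_i\|e_i\|^2$, for which the gains
and $V$ tend to infinity.

\subsection{Local synchronization}

The local theorem of \cite{ZLL} is proved there for the error system with
linearized node dynamics,
\begin{equation}\label{lin}
\dot e_i=A(t)e_i+h_i(s+e_1,\dots,s+e_N)-d_ie_i .
\end{equation}
This result is now immediate.

\smallskip
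{\it Corollary 2:} If $\Omega=\R^n$ and H1 and H2 hold, then the
conclusions of Theorem~1 hold for \eqref{lin} with the updating laws
\eqref{law}.

{\it Proof:} For this system \eqref{one} holds with $L=\alpha+\gamma$,
and the proof of Theorem~1 applies verbatim.

\smallskip
For the nonlinear network itself, H1 and H2 are not sufficient; see
Example~3. We use the following uniform version of H1.

\smallskip
{\it Hypothesis 1$'$:} (H1$'$) There are constants $\rho>0$ and $\alpha$
such that $x\in\Omega$ and $\|\mathrm{D}f(x,t)\|\le\alpha$ whenever
$t\ge0$ and $\|x-s(t)\|<\rho$.

\smallskip
This is automatic when $f$ is autonomous, $\Omega$ is open, and $s$ stays
in a compact subset of $\Omega$.

\smallskip
{\it Theorem 2:} Assume H1$'$ and H2, and let $c>\alpha+\gamma$. Every
solution of \eqref{net}--\eqref{law} with
\begin{equation}\label{region}
E(0)+\sum_i\frac{(c-d_i(0))_+^2}{k_i}<\rho^2
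\end{equation}
synchronizes, and its gains have finite limits. If in addition all
$d_i(0)\ge c$, then
$E(t)\le\mathrm{e}^{-2(c-\alpha-\gamma)t}E(0)$.

\smallskip
{\it Proof:} By the mean value inequality, \eqref{one} holds with
$L=\alpha+\gamma$ in the open ball $E<\rho^2$. While the solution is in
this ball, \eqref{filter}--\eqref{voc} give $E\le E(0)+R<\rho^2$. It
therefore never reaches the boundary, and the rest of the proof of
Theorem~1 applies. If all $d_i(0)\ge c$, then $w=0$ in \eqref{voc}. This
proves the theorem.

\smallskip
Whenever $E(0)<\rho^2$, condition \eqref{region} can be met by taking
either the initial gains or the rates $k_i$ large enough.

\section{Examples}

The first example uses the one-sided form of Theorem~1. The other two
explain the restrictions in our statements.

\smallskip
{\it Example 1:} Take Lorenz nodes on $\R^3$, so that $f(x)=Bx+g(x)$
with $g(x)=(0,-x_1x_3,x_1x_2)^T$; here subscripts denote coordinates.
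Let $\|s(t)\|\le M$ for all $t\ge0$. Since $g$ grows quadratically, H3
fails on $\R^3$. However, for $y=x-s$ the familiar cancellation of the
cubic terms gives
\[
y^T\bigl(g(x)-g(s)\bigr)=y_1(s_2y_3-s_3y_2)\le\tfrac12M\|y\|^2 .
\]
For any couplings satisfying H2, such as linear diffusive coupling on a
ring, \eqref{one} holds with $L=\|B\|+M/2+\gamma$. Every solution
therefore synchronizes, with no assumption that the controlled nodes stay
near the attractor.

\smallskip
In the remaining examples $N=n=1$, $h_1=0$ and $s=0$, so that $e=x$ and
H2 is trivial.

\smallskip
{\it Example 2:} Let $f=2x$, $k=1$, $d(0)=1$ and $x(0)=x_0\ne0$. Then H3
holds, and differentiation shows that
\[
x^2+(d-2)^2=x_0^2+1
\]
for all $t$. Since $x\to0$ and $d$ increases from $1$, the gain tends to
$2+\sqrt{1+x_0^2}$. At the moment when $d=2$ we have $|x|>1$, however
small $x_0$ is. So Lyapunov stability requires a condition on the initial
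gains.

\smallskip
{\it Example 3:} Let $f=2x+x^3$, $k=1$, $d(0)=1$ and $x(0)\ne0$. Both H1
and H1$'$ hold. The function $z=x^2-d+1$ satisfies
\[
z(0)>0,\qquad \dot z=x^2(1+2z).
\]
Thus $z$ stays positive, and $x^2\ge z$ gives $\dot z\ge2z^2$. Every such
solution blows up in finite time. Hence \eqref{region} cannot be replaced
by smallness of $E(0)$ alone.

Large gains do not make H1 sufficient either. Let $f=\exp(t^3)x^3$, for
which $A(t)=0$, and take any $k>0$ and any $d(0)$. Suppose that a
solution with $x(0)\ne0$ were bounded on $[0,\infty)$. It never vanishes,
by uniqueness, and $I(t)=\int_0^td(\tau)\,d\tau$ is $O(t^2)$. Then
\[
\frac{d}{dt}\bigl(x^{-2}\mathrm{e}^{-2I}\bigr)
=-2\exp(t^3-2I)\longrightarrow-\infty,
\]
which is impossible for a positive function. So no nonzero solution
synchronizes.

\section{Conclusions}

Under the hypotheses of Zhou, Lu and L\"u, or merely the one-sided bound
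\eqref{one}, global adaptive synchronization follows from the scalar
inequality \eqref{filter} and the elementary integral \eqref{budget}.
Boundedness of the gains is a consequence of these two estimates and
plays no part in the convergence proof. When the Jacobian is bounded in a
tube and the couplings satisfy H2, the same estimates give the explicit
region of synchrony \eqref{region}.

\begin{thebibliography}{11}

\bibitem{BW} C.~I. Byrnes and J.~C. Willems, ``Adaptive stabilization of
multivariable linear systems,'' in {\it Proc. 23rd IEEE Conf. Decision
and Control}, 1984.

\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control --
a survey,'' arXiv:2310.03449, 2023.

\bibitem{H} D.~Huang, ``Stabilizing near-nonhyperbolic chaotic systems
with applications,'' {\it Phys. Rev. Lett.}, vol.~93, 214101, 2004.

\bibitem{ZLL} J.~Zhou, J.~Lu, and J.~L\"u, ``Adaptive synchronization of
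an uncertain complex dynamical network,'' {\it IEEE Trans. Automat.
Control}, vol.~51, no.~4, pp.~652--656, 2006.

\bibitem{T} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,''
{\it IEEE Trans. Automat. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{FW} B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's
lemma,'' arXiv:1411.1611, 2014.

\bibitem{KC} I.~Karafyllis and A.~Chaillet, ``Lyapunov conditions for
uniform asymptotic output stability and a relaxation of Barb\u{a}lat's
lemma,'' arXiv:2012.07607, 2020.

\bibitem{LLC} W.~Lu, X.~Liu, and T.~Chen, ``Adaptive algorithms for
synchronization, consensus of multi-agents and anti-synchronization of
direct complex networks,'' arXiv:2007.14635, 2020.

\bibitem{SRLR} Z.~Sun, A.~Rantzer, Z.~Li, and A.~Robertsson,
``Distributed adaptive stabilization,'' arXiv:2105.14004, 2021.

\bibitem{DV} C.~A. Desoer and M.~Vidyasagar, {\it Feedback Systems:
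Input-Output Properties}. New York: Academic Press, 1975.

\bibitem{KK} I.~Karafyllis and M.~Krstic, ``Deadzone-adapted disturbance
suppression control for global practical IOS and zero asymptotic gain to
matched uncertainties,'' arXiv:2311.07938, 2023.

\end{thebibliography}

\end{document}
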